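# DIFFERENT RISKS, SAME VERDICT: WHEN THE WINNER'S EMPIRICAL RISK DOMINATES CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After choosing between two fixed classifiers, one can estimate the winner's risk by its empirical risk or by cross-validating the choice. Anonymous (2026) proved that the empirical risk has no larger mean squared error when the two population risks are equal and joint errors are no more likely than joint successes. For unequal risks the evidence was numerical. We remove the assumption of equal risks. If one coin toss decides which candidate receives ties, the inequality holds for every risk gap, sample size and partition into folds, and the condition on joint errors is sharp. If ties go to a designated candidate, the unrestricted inequality is false, and we prove it under explicit conditions. For instance, it holds for ten folds at every sample size when the models disagree on at most two thirds of the population and joint errors are at most 16/17 as likely as joint successes. Under the same bound on disagreement, the condition on joint errors can be dropped once the expected number of disagreements exceeds an absolute constant. This last result extends to every splitting scheme that trains on a fraction of the data above $f_*=0.652\ldots$, including repeated $k$-fold cross-validation for all $k\ge3$. The threshold $f_*$ is sharp.

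## 1 INTRODUCTION

Two trained classifiers are compared on a labelled sample, and the one with fewer errors is deployed. Its error rate on that sample is optimistic, because the same sample chose it. The standard remedy is to repeat the choice on training subsets and score it on the points left out. This reduces bias and adds noise. We ask which estimate ends up closer to the risk of the deployed model.

**The issue.** Anonymous (2026) calls the difference of the two mean squared errors the *reuse term* and decomposes it exactly into three parts. That paper determines its sign only at a population tie. Its advice to report the winner's empirical risk otherwise rests on evaluating particular loss laws. Away from a tie, two of the three parts can be negative.

**The key observation.** Given the points on which the models disagree, a law with a risk gap is an exponential tilt of a law without one. After tilting, the troublesome parts can be compared through a symmetric random walk. The comparison is exact, so it also covers gaps at which flips are exponentially rare.

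**Contributions.** **(i) Every gap:** with fair tie-breaking, the sign result of Anonymous (2026) holds without equal risks and without equal folds (Theorem 1). **(ii) The original tie rule:** we give explicit finite-sample conditions for domination under exactly the procedure of that paper (Theorem 2). **(iii) General splitting:** with many disagreements, we remove the condition on joint errors and find the training fraction at which domination ends (Theorem 3). **(iv) Counterexamples:** three families show why the hypotheses are present (Section 5).

## 2 BACKGROUND AND RELATED WORK

**The error of cross-validation.** Our starting point is Anonymous (2026), whose identity and decomposition are recalled in Section 4. Nachum et al. (2025; 2026) obtain worst-case error of order at least $\sqrt k/n$ for empirical risk minimisation by analysing the majority rule at a tie. Du et al. (2026) find the sharp worst-case ratio of the error of cross-validation to its naive variance, also under repetition, with the fold models' mean score as target. These worst-case results do not order two estimators at each law. Blum et al. (1999) compare cross-validation with a single hold-out.

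**Cross-validation against the plug-in estimate.** Iyengar et al. (2024) and Huang (2026) compare the two asymptotically. Braga-Neto & Dougherty (2005) compute exact errors of resubstitution and leave-one-out for discrete classifiers. Estimating a selected mean is a classical problem (Dahiya, 1974; Venter, 1988). Berman et al. (2026) and Shah & Li (2026) include numerical comparisons of plug-in and sample-splitting estimates of a winner's value. We know of no earlier proof of finite-sample domination across all gaps for paired 0–1 losses.

**Tools.** Exponential tilting and Rao–Blackwellisation are standard. Section S1 uses the influence formula familiar from percolation (Russo, 1981) and the calculation of the mean shift at a tie from Anonymous (2026). The covariance identities of Section S2 are discrete forms of Gaussian integration by parts, as used for risk comparisons by Stein (1981).

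## 3 SETTING AND ESTIMATORS

**Setting and target.** Fixed classifiers $h_-,h_+$ have iid loss pairs $(\ell_-,\ell_+)\in\{0,1\}^2$ on $n$ points, with $p_{uv}=P(\ell_-=u,\ell_+=v)$ and risks $R_-,R_+$. A set of points selects the candidate with fewer errors on it. The target is the risk $R_P(\hat h_n)$ of the full-sample winner. Its empirical risk $\widehat R_{\rm plain}$ has error $Z=\widehat R_{\rm plain}-R_P(\hat h_n)$.

**Ties.** The *fixed rule*, used by Anonymous (2026), gives every tie to $h_-$. The *fair rule* first tosses one independent coin to decide which candidate is called $h_-$, and then applies the fixed rule throughout. At a population tie the two rules have the same mean squared errors.

**Splitting.** Given a partition into at least two nonempty folds, each point is scored by the candidate selected outside its fold, and $\hat r_{\rm CV}$ is the mean of the $n$ losses.

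A *design of training size* $r$, where $1\le r<n$, is a system of probability weights on the $r$-subsets of the sample, chosen independently of the data. Each subset selects a candidate, which is scored by its mean loss on the other $m=n-r$ points. Then $\hat r_{\rm CV}$ is the weighted mean of these scores. Designs include the hold-out, Monte Carlo cross-validation, and single or repeated cross-validation with equal folds. Uniform weights give leave-$m$-out.

In all cases the reuse term is
$$\Delta=\mathbb E\big(\hat r_{\rm CV}-R_P(\hat h_n)\big)^2-\mathbb EZ^2 .$$

## 4 THEORETICAL ANALYSIS

**Notation.** Put
$$a=p_{10},\quad b=p_{01},\quad q=a+b,\quad c=1-q,\quad \mu=a-b,\quad \zeta=(\sqrt a-\sqrt b)^2,\quad \gamma=\frac{p_{00}-p_{11}}{c},$$
with $\gamma=0$ if $c=0$. Let $X_i=\ell_{-,i}-\ell_{+,i}$, $T=\sum_iX_i$ and $N=\sum_iX_i^2$. Let $\tau(t)=1$ for $t>0$ and $\tau(t)=-1$ otherwise. For a training set $S$ put
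$$W=\sum_{i\in S}X_i,\qquad A=T-W,\qquad G_S=|A|\,\mathbf 1\{\tau(W)\ne\tau(T)\}=\tfrac12A\{\tau(T)-\tau(W)\}.$$
For a partition, $G$ is the sum of $G_S$ over the fold complements.

**The known decomposition.** Under the fixed rule, the candidate selected on $S$ makes $G_S$ more held-out errors than the winner. Hence $\hat r_{\rm CV}=\widehat R_{\rm plain}+G/n$ for a partition. Since $\mathbb E[2\ell_\pm\mid X]=1-\gamma+\gamma X^2\mp X$,
$$\mathbb E[2nZ\mid X_1,\dots,X_n]=\gamma(N-nq)-\tau(T)(T-n\mu).\tag{1}$$
Consequently
$$n^2\Delta=\mathbb EG^2+2n\,\mathbb E[GZ]=\gamma\operatorname{Cov}(G,N)+\mathbb E[G(G-|T|)]+n\mu\,\mathbb E[\tau(T)G].\tag{2}$$
A flip forces $|A|\ge|T|$, so $G(G-|T|)\ge0$. This is Proposition 1 of Anonymous (2026), and the derivation does not use equal folds. Proposition 2 there gives $\Delta\ge0$ when $a=b$ and $p_{11}\le p_{00}$.

**Theorem 1 (Domination at every gap).** *Use the fair rule and any partition. For every law with $p_{11}\le p_{00}$,*
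$$n^2\Delta\ \ge\ \mathbb E[G(G-|T|)]\ \ge\ 0,$$
*and $\Delta>0$ if also $ab>0$.*

In words: whenever the two risks average at most one half, cross-validating the choice cannot improve the estimate. Example 1 shows that one half cannot be raised.

*Proof idea.* Averaging over the coin makes the last term of (2) non-negative. Adding one disagreement changes one fold's contrast by one. Any resulting decrease in the mean of $G$, which is what makes the covariance negative, is covered by that last term. The full proof is in Section S1.

The remaining theorems concern the fixed rule and assume
$$p_{00}+p_{11}\ \ge\ \sqrt{p_{01}p_{10}}.\tag{U}$$
This holds whenever $q\le2/3$. It excludes the parity effect of Example 3.

**Theorem 2 (The fixed tie rule).** *Use the fixed rule and $k\ge2$ equal folds. Assume (U) and $p_{11}\le p_{00}$. Then $\Delta\ge0$ if at least one of the following holds:*
$$\text{(i) }\ \mu\ge0;\qquad\text{(ii) }\ nq\ge\frac{4k}{2k-3};\qquad\text{(iii) }\ p_{11}\le\frac{2k-4}{2k-3}\,p_{00}.$$

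With ten folds, a failure within these assumptions needs three things together. Ties must go to the strictly better model, fewer than 2.36 disagreements must be expected, and $p_{11}$ must exceed $\frac{16}{17}p_{00}$.

*Proof idea.* We split the winner's error into training and held-out parts. Under (U) the training part always contributes non-negatively (Section S2). The held-out part can leave a deficit when $\mu<0$, and the training part covers it under (ii) or (iii) (Section S3).

Let $f_*=0.652\ldots$ be the unique zero in $(0,1)$ of the increasing function
$$J(f)=\frac1{2\pi}\Big(\frac f{\sqrt{1-f^2}}-\arccos f\Big).$$

**Theorem 3 (General designs and the critical training fraction).** *The following hold under either tie rule, with no assumption on $p_{11}/p_{00}$.*

*(a) If (U) holds and $r\zeta\ge4$, then $\Delta\ge0$ for every design of training size $r$.*

*(b) For every $f\in(f_*,1)$ there is a finite $\lambda_0(f)$ such that $\Delta\ge0$ for every $n$, every design with $r\ge fn$, and every law satisfying (U) and $nq\ge\lambda_0(f)$. The same holds, with an absolute constant, for a single partition into two equal folds.*

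*(c) Fix a law with $a=b>0$ and let $r/n\to f\in(0,1)$ as $n\to\infty$. Leave-$m$-out has $n\Delta\to qJ(f)$, which is negative for $f<f_*$.*

Since $f_*<2/3$, one absolute constant serves for single $k$-fold cross-validation with every $k\ge2$, and for any number of repetitions with every $k\ge3$. Averaging over all half-splits reverses the verdict at a tie.

*Proof idea.* Leave-$m$-out is the best design of its training size. For large gaps an exact comparison shows that its shift has non-negative product moment with $Z$. The remaining gaps are at most a constant number of standard errors, and there a Gaussian limit has an explicit sign. The full proof is in Section S4.

## 5 COUNTEREXAMPLES

**Example 1: frequent joint errors.** Fix a partition and $\gamma<0$, and let $a=b\to0$. A sample with one disagreement has $G=|T|=1$ if its sign is positive, and $G=0$ otherwise. By (2), $n^2\Delta=\gamma na+O(a^2)<0$ under either rule. Anonymous (2026) found such laws numerically.

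**Example 2: the fixed rule off a tie.** Fix $n=mk$ and $\gamma=0$, put $b=2ka$, and let $a\to0$. Among samples with at most two disagreements, $G(G-|T|)$ equals one when there are two of opposite sign in different folds, and vanishes otherwise. Thus
$$n^2\Delta=n(n-m)ab+n^2a(a-b)+O(a^3)=-n^2a^2+O(a^3)<0 .$$
So for every $n$ and $k$, simply deleting $a=b$ from Proposition 2 of Anonymous (2026) gives a false statement.

**Example 3: no agreements.** Take $c=0$, $n$ even, leave-one-out and the fixed rule. Flips occur only at $T=0$, where $G=n/2$. Hence $\Delta=\frac14(1-2\mu)P(T=0)$, which is negative for $\frac12<\mu<1$ however large $n$ is. Condition (U) therefore cannot be deleted from Theorem 2 or from Theorem 3(a,b).

## 6 LIMITATIONS AND CONCLUSION

The results concern two fixed candidates, 0–1 loss and mean squared error. They make no claim about interval coverage or refitted learners. The constant in Theorem 3(b) comes from a compactness argument and is not explicit. We do not claim that (U) or the constants in Theorems 2 and 3(a) are optimal.

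**Conclusion.** The advantage of the winner's empirical risk does not depend on a population tie. With fair ties and average risk at most one half, it holds against every partition. Under (U) and with enough disagreements, it survives any amount of repetition at training fractions above $f_*$.

## REFERENCES

Anonymous. Same risks, different error bars: Disagreement-aware uncertainty for cross-validated model selection. Submission to ICLR 2027, 2026.

Ron Berman, Walter W. Zhang, and Hangcheng Zhao. Valuing winners: When and how to correct for selection bias in randomized experiments. arXiv:2605.18887, 2026.

Avrim Blum, Adam Kalai, and John Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

Ulisses Braga-Neto and Edward Dougherty. Exact performance of error estimators for discrete classifiers. *Pattern Recognition*, 38:1799–1814, 2005.

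Ram C. Dahiya. Estimation of the mean of the selected population. *Journal of the American Statistical Association*, 69:226–230, 1974.

Honghui Du, Zhiguang Liu, Xin Li, and Binyao Guo. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377, 2026.

Yijian Huang. Cross-audit projection for model risk prediction. arXiv:2607.02328, 2026.

Garud Iyengar, Henry Lam, and Tianyu Wang. Is cross-validation the gold standard to estimate out-of-sample model performance? In *NeurIPS*, 2024.

Ido Nachum, Rüdiger Urbanke, and Thomas Weinberger. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

Ido Nachum, Rüdiger Urbanke, and Thomas Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.

Lucio Russo. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56:229–237, 1981.

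Shrey Shah and Yinheng Li. Holdout best-of-N: Unbiased evaluation and its cost. arXiv:2610.08719, 2026.

Charles M. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9:1135–1151, 1981.

J. H. Venter. Estimation of the mean of the selected population. *Communications in Statistics: Theory and Methods*, 17:791–805, 1988.

## S1 PROOF OF THEOREM 1

The fair rule averages (2) over the given law and the law with $a,b$ exchanged. Let $\bar C$ and $\bar D$ be the averages of $\operatorname{Cov}(G,N)$ and $n\mu\mathbb E[\tau(T)G]$. We prove
$$\bar D\ge0,\qquad \bar C+\bar D\ge0.\tag{3}$$
For $0\le\gamma\le1$ this gives $\gamma\bar C+\bar D\ge0$, and hence the stated bound. Both quantities in (3) are polynomials in $(a,b)$, so we may assume $ab>0$.

**Tilting.** Put $\eta=\frac12\log(a/b)$, so that $\tanh\eta=\mu/q$. Given the set $\mathcal D$ of disagreements, their signs have density $e^{\eta T}/\cosh^{|\mathcal D|}\eta$ with respect to fair signs. Write $\mathbb E_0$ for expectation under fair signs on $\mathcal D$. For a function $F$ of an integer $t$, put $K_{\mathcal D}[F]=\mathbb E_0[G\,F(|T|)]$, and define
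$$\chi(\mathcal D)=\frac{K_{\mathcal D}[\cosh\eta t]}{\cosh^{|\mathcal D|}\eta},\qquad \omega(\mathcal D)=\frac{\tanh\eta\;K_{\mathcal D}[\sinh\eta t]}{\cosh^{|\mathcal D|}\eta}\ge0 .$$
Averaging over $\pm\eta$ gives $\bar C=\operatorname{Cov}(\chi(\mathcal D),|\mathcal D|)$ and $\bar D=nq\,\mathbb E\omega(\mathcal D)\ge0$.

Each point lies in $\mathcal D$ independently with probability $q$. With $\mathcal D_i=\mathcal D\setminus\{i\}$,
$$\bar C=qc\sum_i\mathbb E\big[\chi(\mathcal D_i\cup\{i\})-\chi(\mathcal D_i)\big],\qquad \bar D\ge qc\sum_i\mathbb E\,\omega(\mathcal D_i).$$
It therefore suffices to show $\chi(\mathcal D')\ge\chi(\mathcal D)-\omega(\mathcal D)$ whenever $\mathcal D'=\mathcal D\cup\{i\}$ and $i\notin\mathcal D$. By the addition formula for $\cosh$, this is
$$K_{\mathcal D'}[\cosh\eta t]\ \ge\ K_{\mathcal D}[\cosh(\eta(t-1))].\tag{4}$$

**Adding one disagreement.** Let $e\in\{0,1\}$ be the parity of $|\mathcal D'|$. Put $F(y)=\cosh\eta y-\cosh\eta e$ for $y\ge e$, and $F(y)=0$ for $y<e$. This function is nondecreasing and vanishes for $y\le0$. Since $|T|$ has the parity of the number of disagreements, (4) reads
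$$\cosh(\eta e)K_{\mathcal D'}[1]+K_{\mathcal D'}[F(t)]\ \ge\ \cosh(\eta e)K_{\mathcal D}[1]+K_{\mathcal D}[F(t-1)].$$

Let $A_j,W_j$ be the contrasts on fold $j$ and its complement. From $2G=|T|-\sum_jA_j\tau(W_j)$ and independence, $K_{\mathcal D}[1]=\frac12\mathbb E_0|T|$. Jensen's inequality then gives $K_{\mathcal D'}[1]\ge K_{\mathcal D}[1]$.

A flip of fold $j$ with $T\ne0$ requires $|A_j|>|W_j|$. Given two such magnitudes, it has probability one half under fair signs, also when $W_j=0$, and it yields $|T|=|A_j|-|W_j|$. Thus, for any $F$ vanishing on $y\le0$,
$$K_{\mathcal D}[F]=\tfrac12\sum_j\mathbb E_0\big[|A_j|\,F(|A_j|-|W_j|)\big].$$
Let $\xi$ be the fair sign at the new point. If that point is outside fold $j$, then
$$|A_j|F(|A_j|-|W_j+\xi|)\ge|A_j|F(|A_j|-|W_j|-1).$$
If it is inside, then $|A_j+\xi|\ge|A_j|-1$ and $\mathbb E_\xi|A_j+\xi|\ge|A_j|$ give
$$\mathbb E_\xi\big[|A_j+\xi|F(|A_j+\xi|-|W_j|)\big]\ge|A_j|F(|A_j|-|W_j|-1).$$
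Summing over $j$ gives $K_{\mathcal D'}[F(t)]\ge K_{\mathcal D}[F(t-1)]$. This proves (4) and (3).

**Strictness.** If $ab>0$, then with positive probability all points are disagreements, exactly $\lfloor n/2\rfloor$ are negative, and these include the smallest fold. On this event $T\in\{0,1\}$ and $G-|T|=\sum_j\max(-A_j,0)>0$. □

## S2 ONE SPLIT: TRAINING AND HELD-OUT PARTS

From now on we use the fixed rule. If $a=0$ or $a=1$, nothing flips. If $b=0<a<1$, Theorem 2 and Theorem 3(a) follow by continuity: replace $b$ by a small $b'>0$ and $\sqrt a$ by $\sqrt a+\sqrt{b'}$, keeping $\gamma$ fixed. So assume $ab>0$ and (U).

**The symmetric walk.** Put $\sigma=\sqrt{ab}$ and $\rho=\sqrt{a/b}$. Then $a=\sigma\rho$, $b=\sigma/\rho$, $q=2\sigma+\zeta$ and $c+2\sigma\le1$. Let $u_i(t)$ be the coefficient of $z^t$ in $(c+\sigma z+\sigma/z)^i$. A sum of $i$ contrasts equals $t$ with probability $\rho^tu_i(t)$, and
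$$\begin{aligned}u_i(t)&=c\,u_{i-1}(t)+\sigma[u_{i-1}(t-1)+u_{i-1}(t+1)],\\ t\,u_i(t)&=i\sigma[u_{i-1}(t-1)-u_{i-1}(t+1)].\end{aligned}\tag{5}$$
Each $u_i$ is even. Since $c\ge\sigma$, the first identity shows by induction that it is nonincreasing on $t\ge0$.

Fix a training set $S$ of size $r$, and write $s=u_{r-1}$, $\bar s=u_r$ and $v=u_{m-1}$. Sums over $x$ run over $x\ge1$. Telescoping (5) gives
$$\sum_{y\ge x}y\,u_m(y)=m\sigma[v(x-1)+v(x)].\tag{6}$$

**Covariances.** Consider a block of $i$ points with contrast $V$ and total losses $L_\pm$. With $\nabla F(w)=F(w+1)-F(w)$,
$$\begin{aligned}\operatorname{Cov}(F(V),L_+)&=-i\sigma\sum_w\nabla F(w)\rho^w\big[\rho R_+u_{i-1}(w)+(1-R_+)u_{i-1}(w+1)\big],\\ \operatorname{Cov}(F(V),L_-)&=i\sigma\sum_w\nabla F(w)\rho^w\big[\rho(1-R_-)u_{i-1}(w)+R_-u_{i-1}(w+1)\big].\end{aligned}\tag{7}$$
To see this, condition on all points but one and write
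$$F(y+X)=F(y)+\nabla F(y)\mathbf 1_{X=1}-\nabla F(y-1)\mathbf 1_{X=-1}.$$
The two indicators have covariances $-aR_+$ and $b(1-R_+)$ with $\ell_+$, and $a(1-R_-)$ and $-bR_-$ with $\ell_-$.

A flip occurs when $A=x\ge1$ and $-x<W\le0$, with winner $h_+$, or when $A=-x$ and $0<W\le x$, with winner $h_-$. These events have probabilities $u_m(x)M_x^+$ and $u_m(x)M_x^-$, where
$$M_x^+=\sum_{w=0}^{x-1}\rho^{x-w}\bar s(w),\qquad M_x^-=\sum_{w=1}^{x}\rho^{w-x}\bar s(w).$$
Split the winner's centred total loss $nZ$ over the training and held-out points, and write accordingly
$$2n\,\mathbb E[G_SZ]=\mathcal T-\mathcal U .$$

**The training part.** Apply (7), given $A$, to $F(w)=x\mathbf 1_{-x<w\le0}$ and to $F(w)=x\mathbf 1_{0<w\le x}$. Using $R_+=p_{11}+b$ and $R_-=p_{11}+a$, we get
$$\mathcal T=2r\sigma\sum_xx\,u_m(x)\Theta_x,$$
$$\begin{aligned}\Theta_x={}&(\rho p_{11}+\sigma)[\rho^xs(0)-s(x)]+(p_{00}+\sigma\rho)[\rho^xs(1)-s(x-1)]\\&+(\rho p_{00}+\sigma)[\rho^{-x}s(0)-s(x)]+(p_{11}+\sigma\rho)[\rho^{-x}s(1)-s(x+1)].\end{aligned}$$
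Put $\epsilon=s(0)-s(1)$, $d(0)=0$, and $d(w)=s(1)-s(w)$ for $w\ge1$. All are non-negative. Substituting $s(w)=s(1)+\epsilon\mathbf 1_{w=0}-d(w)$ gives
$$\Theta_x=s(1)\big[(p_{11}+\sigma)\Pi_x+(p_{00}+\sigma)\Pi_{x-1}\big]+\epsilon\,\Xi_x+D_x,\tag{8}$$
where
$$\begin{aligned}\Pi_x&=\rho^{x+1}+\rho^{-x}-1-\rho=\rho^{-x}(\rho^x-1)(\rho^{x+1}-1),\\ \Xi_x&=p_{11}\rho^{x+1}+\sigma\rho^{-x}+\mathbf 1_{x\ge2}\,(p_{00}\rho^{1-x}+\sigma\rho^x),\\ D_x&=(p_{00}+\sigma\rho)d(x-1)+(c\rho+2\sigma)d(x)+(p_{11}+\sigma\rho)d(x+1).\end{aligned}$$
Every term of (8) is non-negative. In particular $\mathcal T\ge0$.

**The held-out part.** Average over $W$, and apply (7) to the two functions of $A$ given by $x\mapsto xP(-x<W\le0)$ and $-x\mapsto xP(0<W\le x)$, each extended by zero. Their increments from $x-1$ to $x$, and from $-x$ to $1-x$, are $\rho^{-x}H_x^+$ and $-\rho^xH_x^-$ respectively, where
$$H_x^+=M_x^++(x-1)\rho\,\bar s(x-1),\qquad H_x^-=M_x^-+(x-1)\bar s(x).$$
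With $H_x=H_x^++H_x^-$ and $H_x'=H_x^+/\rho+\rho H_x^-$, this yields
$$\mathcal U=2m\sigma\sum_x\big\{v(x-1)\,(p_{11}H_x+\sigma H_x')+v(x)\,(p_{00}H_x'+\sigma H_x)\big\}.\tag{9}$$
Alternatively, let $N_A$ count the held-out disagreements. As in (1),
$$-\,\mathcal U=\mathbb E\big[G_S\{\gamma(N_A-mq)-\tau(T)(A-m\mu)\}\big].\tag{10}$$

## S3 PROOF OF THEOREM 2

Here $r=(k-1)m$ and $0\le\gamma\le1$. The square $G^2$ is at least the sum of the squared fold contributions. Hence (2) gives $n^2\Delta\ge k(\mathcal T+\mathcal H)$, where $\mathcal H=\mathbb EG_S^2-\mathcal U$. On a flip $\tau(T)A=G_S$, so (10) gives
$$\mathcal H=\sum_{x\le m}x\,u_m(x)\big\{\gamma(\nu_x-mq)(M_x^++M_x^-)+m\mu(M_x^+-M_x^-)\big\},\tag{11}$$
where
$$\nu_x=\mathbb E[N_A\mid A=\pm x]=m\sigma\,\frac{v(x-1)+v(x+1)}{u_m(x)}\ \ge\ \max(1,m\sigma).$$
The lower bound uses $N_A\ge|A|$ and $u_m(x)\le v(x-1)$.

**Lemma.** *The right side of (11) is non-negative for any non-negative sequences $M^\pm_x$ such that $M_x^++M_x^-$ is nondecreasing and $(\rho-1)(M_x^+-\rho M_x^-)\ge0$.*

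*Proof.* Put $M_x=M_x^++M_x^-$. We have
$$\mu(M_x^+-M_x^-)-\zeta M_x=2\sigma(1-1/\rho)(M_x^+-\rho M_x^-)\ge0 .$$
So the braces in (11) are at least $\gamma(\nu_x-2m\sigma)M_x$. By (5) and $u_m(x)\le u_m(x)/(c+2\sigma)$,
$$u_m(x)(\nu_x-2m\sigma)\ge\frac{m\sigma c}{c+2\sigma}\,[v(x-1)-2v(x)+v(x+1)].$$
For every $j\ge1$,
$$\sum_{x\ge j}x[v(x-1)-2v(x)+v(x+1)]=jv(j-1)-(j-1)v(j)\ge0 .$$
Since $M_x$ is a non-negative combination of the steps $\mathbf 1_{x\ge j}$, the lemma follows. □

**The case $\rho\ge1$.** The sequence
$$M_x^++M_x^-=\rho^x\bar s(0)+\sum_{w=1}^{x-1}(\rho^{x-w}+\rho^{w-x})\bar s(w)+\bar s(x)$$
is nondecreasing. Also $\rho M_x^-=\sum_{w=0}^{x-1}\rho^{w+2-x}\bar s(w+1)\le M_x^+$ term by term. The lemma gives $\mathcal H\ge0$, which proves (i).

**The case $\rho<1$.** Put $\tilde M_x^+=M_x^+-\rho^x[\bar s(0)-\bar s(x)]$. Then
$$0\le\tilde M_x^+\le\rho\sum_{w=1}^x\bar s(w)\le\rho M_x^-,$$
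and
$$\tilde M_x^++M_x^-=\sum_{w=1}^{x-1}(\rho^{x-w}+\rho^{w-x})\bar s(w)+(1+\rho^x)\bar s(x)$$
is nondecreasing because $1+\rho^x\le\rho+1/\rho$. The lemma therefore applies to $(\tilde M^+,M^-)$. By (5),
$$\bar s(0)-\bar s(x)=e_x+\epsilon(c-\sigma\mathbf 1_{x=1}),\qquad e_x=c\,d(x)+\sigma d(x-1)+\sigma d(x+1).$$
It follows that
$$\mathcal T+\mathcal H\ge\sum_{x\le m}x\,u_m(x)\big\{2r\sigma\Theta_x+\rho^xB_x[e_x+\epsilon(c-\sigma\mathbf 1_{x=1})]\big\},\tag{12}$$
where $B_x=\gamma\nu_x+(1-\gamma)ma-(1+\gamma)mb$. Since $\nu_x\ge\max(1,ma)$,
$$B_x\ge-(1+\gamma)mb\,(1-\rho^2/2),\qquad B_1\ge\gamma-(1+\gamma)mb.\tag{13}$$
Insert (8) into (12) and separate the terms with a factor $\epsilon$ from the rest.

*Terms without $\epsilon$.* For $x\ge2$ we have $D_x\ge\rho e_x$. Thus $2r\sigma D_x\ge2rb\rho^2e_x$, whereas $\rho^xB_xe_x\ge-2mb\rho^2e_x$. Their sum is non-negative because $r\ge m$.

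For $x=1$ we have $e_1=\sigma d(2)\le\sigma s(1)$, so these terms total at least
$$2rb\rho(\Pi_1+\rho)e_1-2mb\rho(1-\rho^2/2)e_1 .$$
This is non-negative, since $\Pi_1+\rho=\rho^2+1/\rho-1$ and the AM–GM inequality gives $\frac32\rho^2+1/\rho\ge3(3/8)^{1/3}>2$.

*Terms with $\epsilon$.* From $2p_{00}=(1+\gamma)c$ we get
$$2r\sigma\,\Xi_x\ge(1+\gamma)rb\,(\sigma+c\mathbf 1_{x\ge2}).$$
For $x\ge2$, (13) and $\rho^2(1-\rho^2/2)\le\frac12$ give $\rho^xB_x\ge-(1+\gamma)mb/2$. So the coefficient of $\epsilon$ in (12) is at least
$$(1+\gamma)(r-m/2)\,b\sum_xx\,u_m(x)(\sigma+c\mathbf 1_{x\ge2})+\rho\,u_m(1)\min(0,B_1).$$
By (6) and (5), the sum equals $m\sigma\{\sigma[v(0)+v(1)]+c[v(1)+v(2)]\}$ and is at least $m\sigma u_m(1)$. Put $y=mb$, so that $m\sigma=\rho y$. The coefficient is then at least
$$\rho\,u_m(1)\Big[(1+\gamma)(k-\tfrac32)y^2+\min\{0,\gamma-(1+\gamma)y\}\Big].$$
This is non-negative provided that
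$$\frac{\gamma}{1+\gamma}\ \ge\ y-(k-\tfrac32)y^2 .\tag{14}$$

Under (ii), $b>q/2$ gives $(k-\frac32)y\ge1$, so the right side of (14) is at most zero. Under (iii), the left side is $(p_{00}-p_{11})/(2p_{00})\ge1/(4k-6)$, and $1/(4k-6)$ is the maximum of the right side. □

## S4 PROOF OF THEOREM 3

The hypotheses are symmetric in $a,b$, so it suffices to treat the fixed rule. Condition on the four cell counts, which determine $Z$ and the target. By exchangeability, the conditional mean of any design's score is the leave-$m$-out score
$$\widehat R_{\rm plain}+g/n,\qquad g=\frac nm\binom nr^{-1}\sum_{|S|=r}G_S .$$
Jensen's inequality gives
$$n^2\Delta\ \ge\ \mathbb Eg^2+\frac nm\,2n\,\mathbb E[G_SZ],\tag{15}$$
with equality for leave-$m$-out.

### Large gaps: part (a)

We show that $\mathcal T\ge\mathcal U$. The hypothesis gives $\rho\neq1$, $r\ge4$ and $(r-1)\max(a,b)\ge3$. By (5), $r\sigma\epsilon\le\bar s(1)\le s(1)+\sigma\epsilon$ and $\bar s(0)\le s(0)$. Therefore
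$$\sigma\epsilon\le\frac{s(1)}{r-1},\qquad \bar s(w)\le\tfrac43s(1)+\epsilon\mathbf 1_{w=0}.\tag{16}$$
Put $\Sigma_0=0$ and $\Sigma_x=\sum_{t=1}^x(\rho^t+\rho^{1-t})\ge x(1+\rho)$, and define
$$\Omega=\sum_x\Sigma_x\big[(p_{11}+\sigma)v(x-1)+(p_{00}+\sigma)v(x)\big].$$

**Upper bound on $\mathcal U$.** Expression (9) is linear in $\bar s$ with non-negative coefficients. Replacing $\bar s$ by the constant $1$ gives $H_x=\Sigma_x+(x-1)(1+\rho)$ and $H_x'=\Sigma_{x-1}+x(1+\rho)$, both at most $2\Sigma_x$. Replacing it by $\mathbf 1_{w=0}$ gives $H_x=\rho^x$ and $H_x'=\rho^{x-1}$. By (16),
$$\frac{\mathcal U}{2m\sigma}\le\tfrac83s(1)\Omega+\epsilon(E_1+E_2),$$
where
$$E_1=\sum_x\rho^x[p_{11}v(x-1)+\sigma v(x)],\qquad E_2=\sum_x\rho^{x-1}[\sigma v(x-1)+p_{00}v(x)].$$

**Lower bound on $\mathcal T$.** For nondecreasing $F$ with $F(0)=0$, (6) gives
$$\sum_xx\,u_m(x)F(x)\ge m\sigma\sum_xv(x-1)[F(x)-F(x-1)].\tag{17}$$
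We have $\Pi_0=\Pi_{-1}=0$ and $\sigma(\Pi_x-\Pi_{x-1})=\zeta\Sigma_x$. Applying (17) to the first term of (8) gives
$$\frac{\mathcal T}{2m\sigma}\ge r\zeta\,s(1)\Omega+\epsilon Q,\qquad Q=\frac rm\sum_xx\,u_m(x)\,\Xi_x .$$

**Comparison.** We claim that $E_1+E_2-Q\le\min(\rho,1/\rho)\,\Omega$.

If $\rho>1$, use (17) with $F(x)=p_{11}\rho^{x+1}+\sigma\rho^x\mathbf 1_{x\ge2}\le\Xi_x$ for $x\ge1$. Since $F(x-1)\le F(x)/\rho$, we get $Q\ge r\sigma(\rho-1)E_1\ge r\zeta E_1\ge E_1$. Also $E_2\le\Omega/\rho$, because $\rho^x\le\Sigma_x$.

If $\rho<1$, use $F(x)=(\sigma+p_{00}\mathbf 1_{x\ge2})/\rho\le\Xi_x$ for $x\ge1$. Then $Q\ge rb[\sigma v(0)+p_{00}v(1)]$, which is at least the $x=1$ term of $E_2$ because $rb\ge r\zeta$. All other terms of $E_1+E_2$ carry a factor at most $\rho$, so they total at most $\rho\Omega$. This proves the claim.

Finally, $\min(\rho,1/\rho)=\sigma/\max(a,b)$, so (16) gives $\epsilon\min(\rho,1/\rho)\le s(1)/3$. Hence
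$$\mathcal T-\mathcal U\ge2m\sigma\,s(1)\,\Omega\,(r\zeta-3)\ge0,$$
and (15) proves (a).

### The Gaussian limit and part (c)

Consider any sequence with
$$\lambda=nq\to\infty,\qquad n\mu/\sqrt\lambda\to\theta\in\mathbb R,\qquad r/n\to f\in(0,1).$$
Then $\mu/q\to0$, so $\operatorname{Var}X\sim q$ and $\operatorname{Cov}(X,X^2)=\mu c=o(q)$. Divide all contrasts by $\sqrt\lambda$. By the Lindeberg theorem, disjoint blocks with limiting proportions $x_j$ have independent $\mathcal N(x_j\theta,x_j)$ limits. In particular $T/\sqrt\lambda\Rightarrow Y\sim\mathcal N(\theta,1)$. Every subsequential limit of $(N-nq)/\sqrt\lambda$ is centred and independent of these limits. All fourth moments stay bounded, so expectations of almost everywhere continuous functions of quadratic growth converge.

Given $Y=t$, the limiting held-out contrast is $\mathcal N((1-f)t,f(1-f))$. Write $\varphi,\Phi$ for the standard normal density and distribution function. The limit of $(n/m)G_S/\sqrt\lambda$ then has conditional mean $g_\alpha(|t|)$, where
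$$g_\alpha(t)=t\,\Phi(-\alpha t)+\alpha\varphi(\alpha t),\qquad\alpha=\sqrt{f/(1-f)}.$$

We have $\mathbb Eg^2=(n/m)^2\,\mathbb E[G_SG_{S'}]$ for independent uniform $r$-subsets $S,S'$, and $|S\cap S'|/n\to f^2$ in probability. The two limiting training contrasts thus have covariance $f^2$, and each has covariance $f$ with $Y$. They are therefore independent given $Y$. Using (1), the right side of (15), divided by $\lambda$, tends to
$$J_f(\theta)=\mathbb E\,g_\alpha(|Y|)^2-\mathbb E\big[\tau(Y)g_\alpha(|Y|)(Y-\theta)\big].\tag{18}$$

**The value at a tie.** Let $\psi(y)=2\Phi(\alpha y)-1$. Then $|Y|-2g_\alpha(|Y|)=Y\psi(Y)-\psi'(Y)$. For $\theta=0$, Gaussian integration by parts gives
$$4J_f(0)+1=\mathbb E(Y\psi-\psi')^2=\mathbb E\psi^2+\mathbb E\psi'^2=\frac2\pi\arcsin f+\frac2\pi\frac f{\sqrt{1-f^2}} .$$
Here $\mathbb E\psi^2$ is the correlation between the signs of two centred normals with correlation $f$. Thus $J_f(0)=J(f)$, which proves (c).

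**Away from a tie.** Suppose $f\ge\frac12$, so that $\alpha\ge1$. Integration by parts in (18) gives
$$e^{\theta^2/2}J_f(\theta)=2\int_0^\infty(g_\alpha^2-g_\alpha')(t)\,\varphi(t)\cosh(\theta t)\,dt-2g_\alpha(0)\varphi(0).$$
Now $-g_\alpha'(t)=\alpha(1+\alpha^2)t\varphi(\alpha t)-\Phi(-\alpha t)$, and $\int_y^\infty\Phi(-\alpha t)\,dt\le\varphi(\alpha y)/\alpha$ for $y\ge0$. Hence
$$\int_y^\infty-g_\alpha'(t)\varphi(t)\,dt\ \ge\ (\alpha-1/\alpha)\,\varphi(\alpha y)\varphi(y)\ \ge\ 0 .$$
The function $\cosh(\theta t)-1$ is a non-negative mixture of the steps $\mathbf 1_{t\ge y}$. Therefore
$$J_f(\theta)\ \ge\ e^{-\theta^2/2}J(f).\tag{19}$$

### Uniformity: part (b)

Suppose the first claim fails for some $f>f_*$. Then there is a sequence of laws satisfying (U), and of designs with $r\ge fn$, along which $\lambda\to\infty$ and $\Delta<0$. By (a), $r\zeta<4$. Since $\mu^2\le2q\zeta$ and $r\ge n/2$, we get $(n\mu)^2/\lambda<16$. Pass to a subsequence with $n\mu/\sqrt\lambda\to\theta$ and $r/n\to f'\in[f,1]$.

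If $f'<1$, then (15), (18) and (19) give $\liminf n^2\Delta/\lambda>0$, a contradiction.

If $f'=1$, the central limit theorem gives
$$\frac{\mathbb Eg}{\sqrt\lambda}=\frac{\mathbb E\max(T,0)-n\mu P(W>0)}{\sqrt\lambda}\to\varphi(\theta).$$
Given the number $j$ of training disagreements, $W$ is an affine function of a binomial variable with success probability $a/q\to\frac12$. Its largest atom is $O((j+1)^{-1/2})$. Averaging over $j$ gives $\max_wP(W=w)=O(\lambda^{-1/2})$.

Given $A$, a flip confines $W$ to $|A|$ values. Also $\mathbb EA^4=O(mq+(mq)^2)$. So (10) and the Cauchy–Schwarz inequality give
$$\frac nm|\mathcal U|\le\frac nm\,O(\lambda^{-1/2})\,\mathbb E\big[A^2(|N_A-mq|+|A-m\mu|)\big]=O\big(\sqrt\lambda\,(1+\sqrt{mq})\big)=o(\lambda).$$
Since $\mathcal T\ge0$ and $\mathbb Eg^2\ge(\mathbb Eg)^2$, (15) yields $\liminf n^2\Delta/\lambda\ge\varphi(\theta)^2>0$. This is again a contradiction.

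For a single partition into two equal folds, (a) reduces the claim in the same way to sequences with $n\mu/\sqrt\lambda\to\theta$. Let $Y_1,Y_2$ be independent $\mathcal N(\theta/2,1/2)$ variables and $Y=Y_1+Y_2$. Passing to the limit in (2) gives
$$\frac{n^2\Delta}{\lambda}\to\mathbb E\max(-Y_1Y_2,0)+\theta\int_0^\infty g_1(t)\,[\varphi(t-\theta)-\varphi(t+\theta)]\,dt .$$
The first term is positive and the second is non-negative, so no sequence of counterexamples exists. □
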